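# Coalition Sizes in Reach-Avoid Games with Polygonal Obstacles: Unbounded at Given Speeds, Small Under a Speed Margin

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks how many members of a pursuit team are needed to keep a slower evader out of a convex goal among polygonal obstacles, when the pursuers use non-anticipative strategies. Without obstacles, every winning team contains a winning pair. We first prove that one obstacle destroys every such bound. For each speed ratio above one, there is a fixed environment with a single quadrilateral obstacle in which arbitrarily many identical point-capture pursuers may be needed. If the speeds may differ slightly, one triangle suffices, which answers two open questions on Helly numbers of reach-avoid games. We then prove that a speed margin restores a bound. Suppose that capture is by contact, or that the capture radii do not exceed the clearance around the goal. Then one maximum matching selects $O(\varepsilon^{-2}\log(2+\Delta))$ pursuers who, when faster by a factor $1+\varepsilon$, win whenever the whole team wins. Here $\Delta$ is the goal's perimeter divided by the evader's initial distance to the goal. The bound is independent of the team size and of the number and shapes of the obstacles, and $\Omega(1/\varepsilon)$ pursuers can be necessary. The reduction extends to several evaders. For one evader, it gives an algorithm, approximate in speed and capture radius, whose running time is linear in the team size.

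## I. Introduction

*Problem motivation and description:* A reach-avoid game with many players is usually solved through subgames between a small pursuit coalition and one evader, followed by a task allocation [2]–[4]. This approach relies on large coalitions being unnecessary. For a convex goal among polygonal obstacles, Yan, Mi, Duan, Chen and Ji [4] gave three sufficient winning conditions, each requiring at most two pursuers. Whether small coalitions account for the true winning region was not determined. We show that they do not do so exactly, even with one obstacle, and that they do so up to a speed margin, with any number of obstacles.

*Literature review:* Without obstacles, faster pursuers win if and only if each goal point is reached by some pursuer no later than by the evader [1], [5]–[7]. Convexity then bounds the coalition size by two in the plane and by three in space [3], [5]. Zhao and Ji [5] traced these bounds to Helly's theorem, and showed that they fail when many obstacles cut the target into pieces. They left two questions open [5, Remark 10]. Can obstacles that avoid the target raise the Helly number? Is there an upper bound for a given number of convex obstacles in the plane?

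With obstacles, dominance regions are defined through shortest paths [8]. Huang et al. [9] showed that a non-anticipative pursuer cannot always confine the evader to such a region. Thus a coalition cannot be chosen merely by covering the goal with the points that its members reach first. Hamilton–Jacobi methods apply to arbitrary obstacles, but their cost is exponential in the number of players [2].

We use several known ideas. Guarding a set by following a retraction of the evader is standard in cops and robbers [10]. The matching argument in Lemma 6 is the crown decomposition of Chor, Fellows and Juedes [11]. The discretization in Section VI is routine and is in the spirit of [12]. Theorem 1 exploits the nonconvex Cartesian ovals that arise behind a corner [8], [9].

*Contributions:* The main results are as follows.

1. With one triangular obstacle disjoint from the goal, point capture, and speed ratios in an arbitrarily short interval, the coalition size is unbounded (Theorem 1). This settles both questions of [5].
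2. With one nonconvex quadrilateral obstacle, the same holds for identical pursuers (Theorem 2). The cause is a feint by the evader, which dominance regions do not detect.
3. Under a clearance assumption that is vacuous for point capture, every team contains a small core which, with speeds multiplied by $1+\varepsilon$, does as well as any strategy of the team. Against one evader it has $O(\varepsilon^{-2}\log(2+\Delta))$ members. Against several evaders, each contributes this number and one further logarithmic term (Theorem 3).
4. For one evader, point capture and bounded speed ratios, goal visibility near the goal makes the bound uniform over initial states (Theorem 4). A lower bound of order $1/\varepsilon$ holds for each fixed speed ratio (Theorem 5).
5. The game against one evader can be solved, up to margins in speed and capture radius, in time linear in the team size (Theorem 6). The time is exponential in the size of the core.

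*Paper organization:* Section II states the problem and Section III gives three basic tools. Sections IV and V treat coalitions without and with a speed margin. Section VI presents the algorithm, and Section VII concludes.

*Notation:* Let $\|\cdot\|$ be the Euclidean norm and $\pi_C$ the nearest-point projection onto a closed convex set $C$, which is 1-Lipschitz. A $\delta$-net of a set is a finite subset within distance $\delta$ of each of its points. In the constructions, a real number $x$ also denotes the point $(x,0)$.

## II. Problem Statement

### A. Reach-avoid games with polygonal obstacles

The free space $F$ is a closed polygon $\Omega$ minus finitely many open polygonal obstacles. It is connected and has $n$ vertices. The goal $G\subset F$ is a closed convex polygon with perimeter $\Lambda$. Let $d(\cdot,\cdot)$ be the Euclidean shortest path (ESP) distance in $F$. Two points *see* each other if the segment between them lies in $F$. Following [4], a point is *goal-visible* if it sees all of $G$.

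Pursuers $P_1,\dots,P_{N_p}$ and evaders $E_1,\dots,E_{N_e}$ move along Lipschitz paths in $F$, with maximum speeds $v_{P_i}\ge v_{E_j}>0$. They start at $\mathbf x_{P_i}^0$ and $\mathbf x_{E_j}^0\notin G$. Pursuer $P_i$ *captures* an evader that it sees at distance at most $r_i\ge0$. *Point capture* means that all $r_i=0$.

An evader *arrives at* $(\mathbf x,T)$ if its path first meets $G$ at the point $\mathbf x$ and time $T$. It is *defeated* if it never arrives or is captured no later than it arrives. Ties thus favor the pursuers, as in [5]. Paths are defined for all times. If an evader is physically removed, the pursuers may regard it as standing still.

A *strategy* maps evader paths to pursuer paths so that the pursuer paths on $[0,t]$ depend only on the evader paths on $[0,t]$. We make the following assumption throughout.

**Assumption 1 (Clearance).** For each $i$ and each $\mathbf x\in G$, every point within ESP distance $r_i$ of $\mathbf x$ sees $\mathbf x$.

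We write
$$\tau_i(\mathbf x)=\frac{\max\{0,\;d(\mathbf x_{P_i}^0,\mathbf x)-r_i\}}{v_{P_i}},\qquad d_j=d(\mathbf x_{E_j}^0,G),\qquad \Delta_j=\Lambda/d_j .$$
When there is one evader $E$, we set $v_E=1$, $\alpha_i=v_{P_i}$ and $\Delta=\Delta_1$.

### B. Problems of interest

A *coalition* is a subset of the pursuers. It *wins* against an evader if it has a strategy that defeats the evader along every path.

**Definition 1 (Coalition number).** If the team wins against a single evader, its *coalition number* is the least size of a winning coalition.

**Definition 2 (Pursuit core).** Let $0<\varepsilon\le1$. A coalition is an *$\varepsilon$-core* if the following holds for every strategy of the whole team. With its speeds multiplied by $1+\varepsilon$, the coalition has a strategy that, for every choice of evader paths, defeats each evader defeated by the team's strategy.

We ask whether the coalition number is bounded, and how small an $\varepsilon$-core can be.

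## III. Basic Guarding Strategies

The first lemma restates the ESP-based evasion condition [4, Lemma 9].

**Lemma 1 (Arrival bound).** Suppose that $P_i$ is at $\mathbf p$ at time $s$, that $E_j$ arrives at $(\mathbf x,T)$, and that $P_i$ captures $E_j$ during $[s,T]$. Then $d(\mathbf p,\mathbf x)\le r_i+v_{P_i}(T-s)$. In particular, $\tau_i(\mathbf x)\le T$.

*Proof.* Concatenate the pursuer's path until capture, the segment joining the two players, and the rest of the evader's path. Then use $v_{E_j}\le v_{P_i}$. ∎

**Lemma 2 (Sentry strategy).** Let $A$ be an arc of $\partial G$ of length at most $\Lambda/2$, and let $\mathbf z\in A$. Then $P_i$ has a strategy that defeats $E_j$ at every arrival $(\mathbf x,T)$ with $\mathbf x\in A$ and
$$T\ge\tau_i(\mathbf z)+|\mathbf x\mathbf z|_A/v_{P_i},$$
where $|\mathbf x\mathbf z|_A$ is the distance along $A$.

*Proof.* Parametrize $A$ by signed arc length from $\mathbf z$. Extend this coordinate linearly along the complementary arc to a function $\varphi$ on $\partial G$. The complementary arc is at least as long as $A$, so $\varphi$ is 1-Lipschitz in arc length.

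Until the arrival, $\pi_G(\mathbf x_{E_j}(t))$ moves along $\partial G$ with speed at most $v_{E_j}$. For $t\ge t_0=\tau_i(\mathbf z)$, consider the median of
$$-v_{P_i}(t-t_0),\qquad \varphi\big(\pi_G(\mathbf x_{E_j}(t))\big),\qquad v_{P_i}(t-t_0).$$
It is $v_{P_i}$-Lipschitz and is the coordinate of a point of $A$. This point is $\mathbf z$ at time $t_0$, and it is $\mathbf x$ at time $T$ under the stated condition.

Let a virtual point start $\min\{r_i,d(\mathbf x_{P_i}^0,\mathbf z)\}$ ahead of $P_i$ on an ESP to $\mathbf z$, reach $\mathbf z$ at time $t_0$, and then follow this motion. The pursuer trails it along the same curve, at most $r_i$ behind. Assumption 1 gives the capture at time $T$. ∎

We call such a pursuer a *sentry at* $\mathbf z$. The next lemma is a form of the classical Apollonius strategy [1], [7].

**Lemma 3 (Apollonius strategy).** Let $C\subset F$ be closed and convex, and let $I\subset C$. Suppose that at some time a pursuer with speed ratio $\alpha\ge1$ is at $\mathbf p\in C$, the evader is at $\mathbf e$, and $\|\mathbf p-\mathbf x\|\le\alpha\|\mathbf e-\mathbf x\|$ for all $\mathbf x\in I$. From then on, the pursuer can coincide with the evader whenever the evader is in $I$.

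*Proof.* The map that fixes $I$ and sends $\mathbf e$ to $\mathbf p$ is $\alpha$-Lipschitz. By Kirszbraun's theorem [13], it extends to an $\alpha$-Lipschitz map $f:\mathbb R^2\to\mathbb R^2$. The pursuer follows $\pi_C(f(\mathbf x_E(t)))$. ∎

## IV. Unbounded Coalitions with One Obstacle

In this section there is one evader, capture is point capture, and $D(x)=\|x-\mathbf x_E^0\|$.

### A. Nearly equal speeds

**Theorem 1 (One triangular obstacle).** For every $\alpha>1$ there is a square $\Omega$ containing a rectangular goal and one triangular obstacle, at positive distance from the goal, with the following property. For every $k\ge1$ and every open interval containing $\alpha$, some team with speed ratios in that interval wins and has coalition number greater than $k$. The same holds with $\Omega=\mathbb R^2$.

*Proof.* Let $\eta=1/(6\alpha)$, $G=[-1,1]\times[-\eta/2,0]$, and $\Omega=[-5\alpha,5\alpha]^2$ or $\mathbb R^2$. The obstacle has vertices $\mathbf w=(-\eta,-\eta)$, $(-\eta,-4\alpha)$ and $(1,-4\alpha)$. The evader starts at $(-\sin\phi,\cos\phi)$, where $\phi$ is acute and $\sin\phi=1/(\sqrt2\alpha)$.

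Put $g(x)=\|x-\mathbf w\|$ and $\alpha(\xi)=g'(\xi)/D'(\xi)$. Then
$$\alpha(0)=\alpha,\qquad \alpha D'(0)=1/\sqrt2,\qquad g''(0)/\alpha-D''(0)=3/\sqrt2-\cos^2\phi>1 .$$
Choose a small $\kappa>0$ such that, for all $x,\xi\in[0,\kappa]$, the ratio $\alpha(\xi)>1$ lies in the given interval, $0<\alpha D'(x)<1$, and $g''(x)/\alpha(\xi)-D''(x)\ge1$.

Let $0<\delta<\kappa^2/(8(k+1)^2)$. For each $\xi$ in a $\delta/2$-net of $[0,\kappa]$, place a pursuer of speed $\alpha(\xi)$ on the vertical side of the obstacle, at distance $\alpha(\xi)(D(\xi)-\delta)-g(\xi)$ below $\mathbf w$. Its ESPs to $[0,\kappa]$ pass through $\mathbf w$, so its time to reach $x\in[0,\kappa]$ is
$$D(\xi)-\delta+\frac{g(x)-g(\xi)}{\alpha(\xi)}\ \ge\ D(x)-\delta+\frac{(x-\xi)^2}{2}.\tag{1}$$

Add a pursuer of speed $\alpha$ at the point $\mathbf p$ of the upper half-plane whose distances to $0$ and $\kappa$ are $\alpha D(0)$ and $\alpha D(\kappa)$. This point exists because $\alpha|D(\kappa)-D(0)|<\kappa$. The concave quadratic $\|\mathbf p-x\|^2-\alpha^2D(x)^2$ is positive exactly on $(0,\kappa)$.

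By Lemma 3, the last pursuer guards the axis outside $(0,\kappa)$. The others act as sentries at their points $\xi$. They guard $[0,\kappa]$, because $D(\xi)-\delta+|x-\xi|\le D(x)$ when $|x-\xi|\le\delta/2$. So the team wins.

For a coalition of at most $k$ pursuers, some $x\in(0,\kappa)$ is at distance at least $\kappa/(2k+2)$ from all of its points $\xi$. By (1) and the sign of the quadratic, every member needs time greater than $D(x)$ to reach $x$. By Lemma 1, the evader wins by running straight to $x$. ∎

### B. Identical pursuers

The next construction uses a feint. By running towards one end of the goal, the evader draws a certain pursuer away from a short window on the goal's edge. It then turns towards the window. The earliest time at which it can beat this pursuer to a point of the window is a strictly concave function of the point. The pursuers that must fill in have convex arrival times, so each is useful only near one point.

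Fix $\alpha>1$ and let $\mathbf x_E^0=(0,1)$, so that $D(x)=\sqrt{1+x^2}$. Define
$$b=1/\alpha,\quad B=D(b),\quad \theta=\arcsin\frac1{4\alpha^2},\quad \mathbf u=(\sin\theta,-\cos\theta),\quad a=\tfrac12\tan\theta .$$
Since $\alpha B=\sqrt{\alpha^2+1}$, we have
$$\|\alpha\mathbf u-b\|<\alpha B<\alpha+b.\tag{2}$$

Let $\eta>0$ be small, let $\kappa=a\eta/2$, and call $W=[0,\kappa]$ the *window*. Limits and $O(\cdot)$ terms in this subsection refer to $\eta\to0$ with $\alpha$ fixed. We define five points.

- Let $\mathbf w=(a\eta,-\eta)$ and $\mathbf p=\mathbf w+(\alpha-\|\mathbf w\|)\mathbf u$.
- Let $\mathbf z=\mathbf p+\ell\mathbf u$, where $\ell+\|\mathbf z-b\|=\alpha B$. The left side increases strictly with $\ell$, so by (2) this determines $\ell$, and $\ell$ has a positive limit. As $\ell\le\sqrt2\alpha$, the abscissa of $\mathbf z$ is less than $b$.
- Let $\mathbf q$ be the lower of the two points that lie at distance $\eta$ to the right of the line $\mathbf{wz}$ and satisfy $\|\mathbf q-\kappa/2\|=\alpha D(\kappa/2)$. Then $\mathbf q\to\alpha\mathbf u$.
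- Let $\mathbf m$ be the point of ordinate $-\eta$, between $\mathbf w$ and the segment $\mathbf qb$, with $\|\mathbf q-\mathbf m\|+\|\mathbf m-b\|=\alpha B$. The left side decreases strictly along this range. By (2), $\mathbf m$ exists and tends to a point $m^*\in(0,b)$.

The point $\mathbf q$ is interior to the triangle $\mathbf{wzm}$. Choose an interior point $\mathbf z'$ of this triangle so close to $\mathbf z$ that $\mathbf q$ is interior to the triangle $\mathbf{wz'm}$, which we call the *pocket*. The obstacle is the V-shaped quadrilateral $\mathbf{wzmz'}$. Finally, let
$$\Omega=[-2\alpha,b]\times[-4\alpha,2],\qquad G=[-2\alpha,b]\times[-\eta/2,0].$$
The evader can arrive only at the top edge $[-2\alpha,b]$. The edge $\mathbf{wz}$ and the segment $\mathbf zb$ lie in $F$.

The feint is the path $\mathbf y(s)=\mathbf x_E^0+s(b-\mathbf x_E^0)/B$. For $x\in W$ put
$$\rho(x)=\frac{\|\mathbf p-\mathbf w\|+\|\mathbf w-x\|}{\alpha},\qquad s^*(x)=\frac{D(x)^2-\rho(x)^2}{2\big(\rho(x)+(1+bx)/B\big)},\qquad t^*(x)=\rho(x)+2s^*(x).$$
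Since $\|\mathbf y(s)-x\|^2=D(x)^2-2s(1+bx)/B+s^2$, we obtain
$$\|\mathbf y(s^*(x))-x\|=\rho(x)+s^*(x),\tag{3}$$
and $\|\mathbf y(s)-x\|$ decreases in $s$ on $[0,1/2]$. Thus $t^*(x)$ is the arrival time after turning towards $x$ at time $s^*(x)$.

**Lemma 4 (Geometry of the environment).** The following hold for all sufficiently small $\eta$.

1. The function $\tau_{\mathbf q}(x)=d(\mathbf q,x)/\alpha$ satisfies $\tau_{\mathbf q}(0)>1$, $\tau_{\mathbf q}<D$ on $[\kappa,b)$, and $\tau_{\mathbf q}(b)=B$. The ESP to $b$ from any point near $\mathbf q$ passes through $\mathbf m$.
2. We have $t^*(0)=1$. On $W$, $0\le s^*=O(\eta)$, $0<\alpha\,{t^*}'<1/2$ and ${t^*}''\le-1$.
3. For each $\xi\in W$ there is a point $\mathbf g(\xi)$ that sees $[-2\alpha,\kappa]$ and satisfies
$$\|\mathbf g(\xi)-x\|/\alpha\ge t^*(x)+(x-\xi)^2/2\qquad(x\in W),$$
with equality at $x=\xi$. Moreover, $\|\mathbf g(0)-x\|\le\alpha D(x)$ for $x\le0$, and $\min_{\xi\in W}d(\mathbf g(\xi),b)>\alpha B$.
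4. If $d(\mathbf p',\mathbf p)\le\sqrt\eta$ and $x\in W$, then $d(\mathbf p',x)+d(\mathbf p',b)\ge\alpha(\rho(x)+B)$.

*Proof.* Regarding 1), the line $\mathbf{wz}$ meets the axis at $-a\eta$, and the ray from $\mathbf q$ through $\mathbf w$ meets it further left. Hence $\mathbf q$ sees an interval $[0,x_m]$ with $x_m\to m^*$, and reaches $(x_m,b]$ through $\mathbf m$. Points near $\mathbf q$ also reach $b$ through $\mathbf m$.

As $\mathbf q$ has positive abscissa, $\|\mathbf q-x\|^2-\alpha^2D(x)^2$ decreases strictly for $x\ge0$, and it vanishes at $\kappa/2$. This proves the claims on $[0,x_m]$. On $[x_m,b]$, the function $\tau_{\mathbf q}-D$ vanishes at $b$ and converges uniformly to
$$\big(\|\alpha\mathbf u-m^*\|+|x-m^*|\big)/\alpha-D(x).$$
The convergence is $C^1$ near $b$. The limit vanishes at $b$ and has derivative $1/\alpha-D'(x)>0$ on $(m^*,b]$. Hence $\tau_{\mathbf q}<D$ on $[x_m,b)$.

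Regarding 2), we have $\rho(0)=1$, and on $W$,
$$-a/\alpha\le\rho'\le-a/(3\alpha),\qquad \rho''\ge1/(2\alpha\eta).$$
So $\rho\le1\le D$ and $0\le s^*=O(\eta)$. Write $t^*(x)=\Phi(x,\rho(x))$, where
$$\Phi(x,\rho)=\rho+\frac{1+x^2-\rho^2}{\rho+(1+bx)/B}$$
is smooth near $(0,1)$ and independent of $\eta$. At $(0,1)$ we have $\Phi=1$, $\Phi_x=0$ and $\Phi_\rho=-\lambda$, where $\lambda=(B-1)/(B+1)\in(0,1)$. Therefore
$${t^*}'=-\lambda\rho'+O(\eta),\qquad {t^*}''=(-\lambda+O(\eta))\rho''+O(1).$$
Since $a<1/4$, the claims follow.

For 3) and 4), we use the following bound. Let $\mathbf v$ lie weakly left of the line $\mathbf{wz}$, let $\mathbf v'$ lie strictly right of it, and suppose that the segment $\mathbf{vv'}$ meets the edge $\mathbf{wz}$. Then
$$d(\mathbf v,\mathbf v')\ge\min_{\mathbf c\in\{\mathbf w,\mathbf z\}}\big(\|\mathbf v-\mathbf c\|+\|\mathbf c-\mathbf v'\|\big).\tag{4}$$
Indeed, the last point $\mathbf c$ at which a free path meets the line is not in the open edge. The sum in (4) is convex along the line and is minimized on the edge.

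Regarding 3), let
$$\mathbf g(\xi)=\xi-\alpha t^*(\xi)\Big(\alpha\,{t^*}'(\xi),\ \sqrt{1-\alpha^2{t^*}'(\xi)^2}\Big).$$
Its abscissa is less than $\xi$, while the obstacle has abscissas at least $a\eta>\kappa$. So it sees $[-2\alpha,\kappa]$. The convex function $\|\mathbf g(\xi)-x\|/\alpha$ is tangent to $t^*$ at $\xi$, and ${t^*}''\le-1$. This gives the displayed inequality. As $\mathbf g(0)$ has negative abscissa, $\|\mathbf g(0)-x\|^2-\alpha^2D(x)^2$ increases for $x\le0$, and it vanishes at $0$.

Every limit point $\mathbf v$ of the points $\mathbf g(\xi)$ has norm $\alpha$, nonpositive abscissa and ordinate at most $-\sqrt3\alpha/2$. The segment $\mathbf vb$ therefore crosses the interior of the limiting edge $\mathbf{wz}$, so (4) applies to $\mathbf g(\xi)$ and $b$ for small $\eta$. In the limit, the route through $\mathbf w$ has length $\alpha+b>\alpha B$. The route through $\mathbf z$ is also longer than $\alpha B$, because $\mathbf v\ne\alpha\mathbf u$ gives $\|\mathbf v-\mathbf z\|>\ell$. Compactness completes 3).

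Regarding 4), the point $\mathbf p'$ lies weakly left of the line $\mathbf{wz}$, because a short path from $\mathbf p$ cannot pass around either end of the edge. The segment $\mathbf p'b$ meets the edge near $\mathbf p$. The point $x$ is within $2\eta$ of $\mathbf w$ and at least $\frac12\eta\sin\theta$ to the right of the line. The point $\mathbf p'$ is within $\sqrt\eta$ of the line and at distance $\alpha+o(1)$ from $\mathbf w$. Hence the segment $\mathbf p'x$ also meets the edge.

For the destination $x$, the routes through $\mathbf w$ and $\mathbf z$ have limiting lengths $\alpha$ and $\alpha+2\lim\ell$. For the destination $b$, they have limiting lengths $\alpha+b$ and $\alpha B$. By (2) and (4),
$$\begin{aligned}d(\mathbf p',x)+d(\mathbf p',b)&\ge\|\mathbf p'-\mathbf w\|+\|\mathbf w-x\|+\|\mathbf p'-\mathbf z\|+\|\mathbf z-b\|\\&\ge\|\mathbf w-\mathbf z\|+\|\mathbf w-x\|+\|\mathbf z-b\|=\alpha(\rho(x)+B).\qquad∎\end{aligned}$$

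**Theorem 2 (Identical pursuers).** For every $\alpha>1$ there is a rectangle $\Omega$ containing a rectangular goal and one nonconvex quadrilateral obstacle, at positive distance from the goal, with the following property. For every $k\ge1$, some team of point-capture pursuers, all with speed ratio $\alpha$, wins and has coalition number greater than $k$.

*Proof.* Let $\bar s=\max_Ws^*$. Fix $\eta$ so that Lemma 4 holds and $\alpha(\bar s+2\eta)\le\sqrt\eta<\min\{\ell,1/4\}$. By parts 1) and 2), there are $\kappa'\in(0,\kappa]$ and $\gamma_0>0$ with $\tau_{\mathbf q}\ge t^*+\gamma_0$ on $[0,\kappa']$. The environment is now fixed.

*Step 1: The team.* Given $k$, let $\gamma=\min\{\gamma_0,\kappa'^2/(8k^2)\}$, so that $\gamma\le\eta$. Choose small positive numbers $\delta$, $\mu$ and $\nu$, in this order, with $\delta,\nu\le\gamma/4$ and $2\sqrt\mu+\mu\le\delta/2$. There are three kinds of pursuers.

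- *Left sentries.* Take $\delta/4$-nets of $[-2\alpha,0]$ and of $W$. For each net point $\xi$, a pursuer starts at the point obtained by moving $\mathbf g(\max\{\xi,0\})$ a distance $\alpha\delta$ towards $\xi$.
- *Right sentries.* For each $\xi$ in a $\nu$-net of $[\kappa,b]$, a pursuer starts in the pocket, within $\alpha\nu$ of $\mathbf q$ and strictly farther from $\mathbf m$ than $\mathbf q$ is.
- *The runner* starts at $\mathbf p+\alpha\mu\mathbf u$.

By parts 1) and 3) of Lemma 4, for small $\delta$ and $\nu$ every sentry needs time greater than $B$ to reach $b$.

*Step 2: The team wins.* Each sentry applies Lemma 2 at its point $\xi$, with $A$ the top edge of $G$. Every arrival $(x,T)$ satisfies $T\ge D(x)$.

The left sentries reach their points by time $D(\xi)-\delta$ if $\xi\le0$, and by time $t^*(\xi)-\delta$ if $\xi\in W$. They therefore defeat all arrivals with $x\le0$, and all arrivals with $x\in W$ and $T\ge t^*(x)-\delta/2$. The right sentries defeat all arrivals with $x\in[\kappa,b]$ and $T\ge\tau_{\mathbf q}(x)+3\nu$. By part 1) and compactness, for small $\nu$ only two cases remain:

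(a) $|x-b|\le\mu/4$ and $|T-B|\le\mu/4$;

(b) $x\in W$ and $T<t^*(x)-\delta/2$.

The runner handles both. It monitors the evader's delay
$$X(s)=s+\|\mathbf x_E(s)-b\|-B,$$
which is continuous, nondecreasing and initially zero. Let $\sigma\le\infty$ be the first time at which $X=\mu$.

By default, the runner goes through $\mathbf z$ to $b$, gets there at time $B-\mu$, and becomes a sentry at $b$. If $\sigma\le\bar s$, it instead turns back at time $\sigma$, goes along the edge to $\mathbf w$, and guards
$$I=\{x\in W:\ \rho(x)+\sigma+\mu\le\|\mathbf x_E(\sigma)-x\|\}.$$
The return to $\mathbf w$ takes time $\|\mathbf p-\mathbf w\|/\alpha+\sigma+\mu$. On reaching $\mathbf w$, the runner therefore satisfies the hypothesis of Lemma 3 for $I$, with $C$ the part of $\Omega$ of ordinate at least $-\eta$.

In case (a), $X(T)\le\mu/2$, so $\sigma>T>\bar s$. The runner is a sentry at $b$, and $T\ge B-\mu+|x-b|/\alpha$. It captures the evader.

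In case (b), let $s=\min\{\sigma,s^*(x)\}$. The point $\mathbf x_E(s)$ is within $s$ of $\mathbf x_E^0$. As $X(s)\le\mu$, its displacement in the direction of the feint is at least $s-\mu$. Hence $\|\mathbf x_E(s)-\mathbf y(s)\|^2\le2s\mu\le\mu$. By (3) and the monotonicity noted after it,
$$\|\mathbf x_E(s)-x\|\ge\rho(x)+s^*(x)-\sqrt\mu.\tag{5}$$
Thus $T\ge t^*(x)-(s^*(x)-s)-\sqrt\mu$, and (b) gives
$$s^*(x)-s>\delta/2-\sqrt\mu\ge\sqrt\mu+\mu .$$
So $s=\sigma\le\bar s$, and (5) shows that $x\in I$. The runner again captures the evader.

*Step 3: No $k$ pursuers win.* Fix a coalition of at most $k$ pursuers and any strategy for it. Some $x\in[0,\kappa']$ is at distance at least $\kappa'/(2k)$ from $\max\{\xi,0\}$ for each of its left sentries. By part 3) and the choice of $\gamma$, each of its sentries needs time at least $t^*(x)+3\gamma/4$ to reach $x$.

If the runner is absent, the evader wins by running to $b$. Otherwise it follows the feint until time $s=s^*(x)+\gamma/2$. Up to that time the runner stays within ESP distance $\sqrt\eta$ of $\mathbf p$, and so cannot capture. Its position $\mathbf p'$ at time $s$ does not depend on the evader's later motion.

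If $d(\mathbf p',b)>\alpha(B-s)$, the evader continues to $b$ and arrives at time $B$, before any pursuer can. If not, part 4) and (3) give
$$d(\mathbf p',x)\ge\alpha(\rho(x)+s)>\alpha(\rho(x)+s^*(x))\ge\alpha\|\mathbf y(s)-x\| .$$
The evader then turns towards $x$ and arrives by time $t^*(x)+\gamma/2$, again before any pursuer can. In both cases Lemma 1 excludes capture. ∎

**Remark 1.** For small $\mu$ and $\nu$, three members of this team already win the race to every goal point. The left sentry with $\xi=0$ wins it on $[-2\alpha,\delta]$, the runner on $[\delta,\kappa]\cup[b-\mu/4,b]$, and any right sentry on the rest of the top edge. So the obstruction is not visible in the intersection pattern of the dominance regions. Theorem 2 does not contradict [4, Remark 6], which concerns a sufficient winning condition.

## V. Small Coalitions Under a Speed Margin

We return to the general game of Section II and fix $0<\varepsilon\le1$.

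### A. Posts and the core matching

**Definition 3 (Post).** For an evader $E_j$ and a *level* $l=0,1,\dots$, let
$$\lambda_{jl}=(1+\varepsilon/2)^l\,d_j,\qquad t_{jl}=\lambda_{jl}/v_{E_j}.$$
Cut $\partial G$ into $\max\{2,\lceil2\Lambda/(\varepsilon\lambda_{jl})\rceil\}$ closed arcs of equal length. A *post* is a triple $(j,l,A)$, where $A$ is one of these arcs, with midpoint $\mathbf z_A$.

- The post *covers* an arrival $(\mathbf x,T)$ of $E_j$ if $\mathbf x\in A$ and $T\ge t_{jl}$.
- It is *relevant* if $A$ meets the closed disk of radius $\lambda_{j,l+1}$ about $\mathbf x_{E_j}^0$.
- Pursuer $P_i$ is *eligible* for it if $\tau_i(\mathbf z_A)\le(1+3\varepsilon/4)\,t_{jl}$.

**Lemma 5 (Properties of posts).**

1. With its speed multiplied by $1+\varepsilon$, a pursuer eligible for $(j,l,A)$ can defeat $E_j$ at every arrival covered by this post.
2. Suppose that $E_j$ arrives at $(\mathbf x,T)$ with $t_{jl}\le T<t_{j,l+1}$, and that $P_i$, at its original speed, captures $E_j$ by time $T$. Then $P_i$ is eligible for a relevant post of level $l$ that covers the arrival.
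3. For each $j$ and $l$, there are at most $\min\{38/\varepsilon,\ 2+2\Lambda/(\varepsilon\lambda_{jl})\}$ relevant posts.

*Proof.* Each arc has length at most $\Lambda/2$ and at most $\varepsilon\lambda_{jl}/2$. At its original speed, a pursuer traverses half an arc in time at most $\varepsilon t_{jl}/4$.

Regarding 1), apply Lemma 2 at $\mathbf z_A$. At the increased speed, its threshold is at most $(1+3\varepsilon/4+\varepsilon/4)t_{jl}/(1+\varepsilon)=t_{jl}$.

Regarding 2), any arc $A$ of level $l$ that contains $\mathbf x$ is relevant. By Lemma 1, $\tau_i(\mathbf z_A)\le T+\varepsilon t_{jl}/4\le(1+3\varepsilon/4)t_{jl}$.

Regarding 3), write $\lambda=\lambda_{jl}$. The second bound counts all arcs, and it implies the first if $\lambda>\Lambda$. If $\lambda\le\Lambda$, each arc has length at least $\varepsilon\lambda/3$, and all relevant arcs lie in a disk of radius $2\lambda$. Since $G$ is convex, the part of $\partial G$ in this disk has length at most $4\pi\lambda$. So at most $12\pi/\varepsilon<38/\varepsilon$ arcs are relevant. ∎

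Sending every pursuer to a post may lose the game, because some pursuers must keep several options open. A maximum matching identifies pursuers that can safely be committed.

**Lemma 6 (Core matching).** Let $S$ be a set of pursuers and $J$ a finite set of posts. Join each pursuer in $S$ to the posts in $J$ for which it is eligible. Let $c$ be the set of pursuers matched by a maximum matching, so that $|c|\le|J|$.

For every strategy of the whole team, the coalition $c$, with speeds multiplied by $1+\varepsilon$, has a strategy with the following property. Suppose that $E_j$ arrives at $(\mathbf x,T)$ and that, under the team's strategy, it is captured by time $T$ by some $P_i\in S$ that is eligible for a post in $J$ covering this arrival. Then $c$ defeats $E_j$.

*Proof.* Let $U\subset S$ consist of the unmatched pursuers and all pursuers reachable from them by alternating paths. Let $J'$ be the set of posts adjacent to $U$. Every post in $J'$ is matched, since otherwise there would be an augmenting path, and its partner lies in $U$. Every pursuer in $S\setminus U$ is matched.

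The partner of each post in $J'$ guards that post as in Lemma 5. The coalition also simulates the team's strategy on the observed evader paths, and each pursuer in $S\setminus U$ follows its own simulated path. These two groups are disjoint subsets of $c$, and the resulting strategy is non-anticipative.

If $P_i\in S\setminus U$, the simulated capture really takes place. If $P_i\in U$, the covering post belongs to $J'$, and its partner defeats $E_j$. ∎

### B. Size of the core

**Theorem 3 (Pursuit cores).** Let the pursuers be at least as fast as the evaders, and let Assumption 1 hold.

1. Against one evader, there is an $\varepsilon$-core of size $O(\varepsilon^{-2}\log(2+\Delta))$.
2. Against $N_e$ evaders, there is an $\varepsilon$-core of size
$$\sum_{j=1}^{N_e}O\big(\varepsilon^{-2}\log(2+\Delta_j)+\varepsilon^{-1}\log(2+L/d_j)\big),$$
where $L$ is the largest ESP distance from a pursuer's initial position to a goal point. A pursuer may capture several evaders.

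The constants are absolute. With exact real arithmetic, the core is computed in time linear in $N_p$ and polynomial in $n$ and the stated size bound.

*Proof.* We begin with 2). Let $l_j$ be the first level with $\lambda_{jl}\ge\max\{L,\Lambda/\varepsilon\}$. It has exactly two posts. Let $J$ consist, for each $j$, of these two posts and the relevant posts of all lower levels. Apply Lemma 6 with $S$ the whole team.

Consider an arrival $(\mathbf x,T)$ of $E_j$ that the team defeats. Necessarily $T\ge t_{j0}$. If $T<t_{jl_j}$, part 2) of Lemma 5 verifies the hypothesis of Lemma 6. Otherwise one of the last two posts covers the arrival, and every pursuer is eligible for it because $\tau_i\le L/v_{E_j}\le t_{jl_j}$ on $G$. Hence $c$ is an $\varepsilon$-core.

We count the posts of $E_j$ using part 3) of Lemma 5. There are $O(\varepsilon^{-1}\log(2+\Delta_j))$ levels with $\lambda_{jl}\le\Lambda$, each contributing at most $38/\varepsilon$ posts. Over the other levels, the terms $2\Lambda/(\varepsilon\lambda_{jl})$ form a geometric series with sum at most $6/\varepsilon^2$. The remaining contribution is at most
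$$2(l_j+1)=O\big(\varepsilon^{-1}\log(2+L/d_j)+\varepsilon^{-1}\log(2+\Delta_j/\varepsilon)\big).$$
Together these give the bound in 2).

Regarding 1), call $P_i$ *far* if $\min_G\tau_i\ge2\Lambda/\varepsilon^2$. Let $S$ be the set of the other pursuers. They satisfy $\tau_i\le3\Lambda/\varepsilon^2$ on $G$. Apply the preceding argument to $S$, with $3\Lambda/\varepsilon^2$ in place of $L$. It gives $O(\varepsilon^{-2}\log(2+\Delta))$ pursuers that defeat every arrival defeated by a member of $S$.

If there are far pursuers, add one that minimizes $\min_G\tau_i$. Call this minimum $T^*$, attained at $\mathbf z\in G$. By Lemma 1, no far pursuer defeats an arrival earlier than $T^*$. At the increased speed, the added pursuer's virtual point from Lemma 2 reaches $\mathbf z$ by time
$$T^*/(1+\varepsilon)\le T^*-\Lambda/\varepsilon .$$
The virtual point then follows
$$\chi(t)\,\mathbf z+(1-\chi(t))\,\pi_G(\mathbf x_E(t))\in G,$$
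where $\chi$ falls linearly from $1$ to $0$ in time $\Lambda/\varepsilon$ and then stays at $0$. Its speed is at most $1+\varepsilon$. From time $T^*$ on it equals $\pi_G(\mathbf x_E(t))$, so the added pursuer defeats every arrival with $T\ge T^*$.

Finally, the computation needs $O(N_p(|J|+n))$ ESP computations and at most $|J|+1$ searches for an augmenting path, each of cost $O(N_p|J|)$. ∎

**Remark 2.** Adding obstacles cannot decrease $d_1$, so it cannot worsen the bound in part 1). That part can also be applied to each coalition in a task allocation. Thus, under the speed margin, allocations to disjoint coalitions of the stated size defeat at least as many evaders as allocations to arbitrary disjoint coalitions do at the original speeds.

The factor $\log(2+\Delta)$ grows as the evader starts closer to the goal. Goal visibility removes this dependence on the state.

**Theorem 4 (Bound uniform over states).** Consider one evader, point capture, and speed ratios in $[1,\bar\alpha]$. Suppose that all points within ESP distance $c_0>0$ of $G$ are goal-visible. At every initial state where the team wins, some coalition of size
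$$O\big(\varepsilon^{-3}+\varepsilon^{-2}\log(2+\bar\alpha\Lambda/c_0)\big)$$
wins with its speeds multiplied by $1+\varepsilon$.

*Proof.* If $d_1\ge c_0/\bar\alpha$, use Theorem 3. Otherwise let $\mathbf x_0\in G$ be at ESP distance $d_1$ from the evader. As the team wins, Lemma 1 gives a pursuer, say $P_1$, with $d(\mathbf x_{P_1}^0,\mathbf x_0)\le\alpha_1d_1\le c_0$. It is goal-visible, so the convex hull $C$ of $G\cup\{\mathbf x_{P_1}^0\}$ lies in $F$.

Let $\mathbf y(t)$ be the path of $P_1$ under a winning strategy of the team, modified to stay on the evader after capturing it. Let $\mathbf z(t)=\pi_G(\mathbf x_E(t))$. Then $\|\pi_C(\mathbf y(t))-\mathbf z(t)\|\le2\alpha_1(d_1+t)$. Let $P_1$ instead follow
$$\chi(t)\,\pi_C(\mathbf y(t))+(1-\chi(t))\,\mathbf z(t),\qquad \chi(t)=\max\Big\{0,\ 1-\frac\varepsilon2\ln\Big(1+\frac t{d_1}\Big)\Big\}.$$
This path starts at $\mathbf x_{P_1}^0$ and stays in $C$. Its speed is at most $\alpha_1+2\alpha_1(d_1+t)|\chi'(t)|\le(1+\varepsilon)\alpha_1$.

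At an arrival $(\mathbf x,T)$ we have $\mathbf z(T)=\mathbf x$. So $P_1$ captures the evader if $\mathbf y(T)=\mathbf x$, and also if $T\ge d_1e^{2/\varepsilon}$, when $\chi(T)=0$. For the remaining arrivals, apply Lemmas 5 and 6 to the other pursuers and the relevant posts with $t_{1l}\le d_1e^{2/\varepsilon}$. These occupy $O(\varepsilon^{-2})$ levels, each with at most $38/\varepsilon$ posts. ∎

The environments of Theorems 1 and 2 satisfy the hypothesis with $c_0=\eta/2$. In each of them, for bounded speed ratios, the required coalition size is bounded for every $\varepsilon>0$ and unbounded for $\varepsilon=0$.

### C. A lower bound

**Theorem 5 (Lower bound).** For every $\alpha>1$ and $0<\varepsilon\le1$, there is a game with one evader, $\Delta\le3$, and identical point-capture pursuers of speed ratio $\alpha$, with the following property. The team wins, but no coalition of at most $1/(12\alpha^2\varepsilon)$ pursuers wins, even with its speeds multiplied by $1+\varepsilon$.

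*Proof.* Take an integer $m>\max\{2,1/(\alpha\varepsilon)\}$, and let $\eta=1/(2m)$ and $\xi_i=-1+(2i-1)/m$ for $i=1,\dots,m$. The free space is the room $[-1,1]\times[-\eta,3\alpha]$ with $m$ vertical shafts below it, of width $\eta$ and depth $3\alpha^2$, centered at the abscissas $\xi_i$. Let $G=[-1,1]\times[-\eta/2,0]$ and $\mathbf x_E^0=(0,2\alpha)$. On $[-1,1]$, the function $D(x)=\|x-\mathbf x_E^0\|$ satisfies $D\le3\alpha$ and $|D'|\le1/(2\alpha)$.

Place $P_i$ at distance $\alpha(D(\xi_i)-2/m)$ below $\xi_i$. As a sentry at $\xi_i$, it defeats all arrivals within $1/m$ of $\xi_i$. So the team wins.

Since $P_i$ must leave its shaft at the top,
$$\tau_i(x)\ge D(\xi_i)-\frac2m+\frac{|x-\xi_i|}\alpha-2\eta\ge D(x)+\frac{|x-\xi_i|}{2\alpha}-\frac3m .$$
For a coalition of size $k$ with $1\le k\le1/(12\alpha^2\varepsilon)$, some $x\in[-1,1]$ is at distance at least $1/k$ from all of its points $\xi_i$. There $\tau_i(x)>D(x)+3\alpha\varepsilon\ge(1+\varepsilon)D(x)$ for every member. By Lemma 1, the evader wins by running to $x$. ∎

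## VI. Computing a Multiplayer Pursuit Strategy

Theorem 3 reduces the game to one whose dimension is bounded independently of $N_p$. We complete the reduction with a finite solver.

**Theorem 6 (Linear time in the team size).** Consider one evader and speed ratios in $[1,\bar\alpha]$. Let $R$ be the Euclidean diameter of $\Omega$, let $0<\delta\le R$, and let Assumption 1 hold for the radii $r_i+\delta$. There is an algorithm that returns one of the following:

1. a correct statement that the whole team does not win;
2. a coalition of at most $K=O(\varepsilon^{-2}\log(2+\Delta))$ pursuers, and a strategy for it that wins with speeds $(1+\varepsilon)^2\alpha_i$ and capture radii $r_i+\delta$.

The strategy uses only periodically sampled positions of the evader. With exact real arithmetic, the running time is
$$N_p\cdot\mathrm{poly}(n,K)+\big(n\bar\alpha R/(\varepsilon\delta)\big)^{O(K)}.$$

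*Proof.* Compute an $\varepsilon$-core $c$ by Theorem 3. Put
$$\beta_i=(1+\varepsilon)\alpha_i,\qquad \beta=(1+\varepsilon)\bar\alpha,\qquad h=\delta/(8\beta),\qquad \omega=\varepsilon h/4 .$$
Triangulating $F$ and subdividing the triangles gives an $\omega$-net of $F$ for the ESP distance, with $O(nR^2/\omega^2)$ points. Add the initial positions of $E$ and of the core, and call the result $V$.

Consider the following finite game on $V$. In each round the evader moves an ESP distance at most $h+2\omega$, and then each $P_i\in c$ moves at most $\beta_i(h+4\omega)$. A state $(\mathbf e,(\mathbf p_i))$, initially or at the end of a round, is *bad* if
$$d(\mathbf e,G)\le h+\omega\quad\text{and}\quad d(\mathbf p_i,\mathbf e)>r_i+\delta/2\ \text{ for all }P_i\in c .$$
Backward iteration decides whether the pursuers can avoid bad states forever, and finds a strategy if they can, in time $|V|^{O(K)}$.

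Suppose that the whole team wins. Then $c$ wins with speeds $\beta_i$. Modify its strategy so that a capturing pursuer trails the evader forever, within ESP distance $r_i$. Feed it the discrete moves as ESPs, each traversed in time $h+2\omega$, and round the pursuers' positions to $V$. The rounded moves are legal.

If $d(\mathbf e,G)\le h+\omega$, the evader could continue to $G$ within time $h+\omega$, and some pursuer would then be within $r_i$ of it. For that pursuer,
$$d(\mathbf p_i,\mathbf e)\le r_i+(\beta+1)(h+\omega)+\omega\le r_i+\delta/2 .$$
So no bad state occurs. Consequently, if the pursuers lose the finite game, output 1) is correct.

Now suppose that they win the finite game. At each time $mh$, round the evader's position to a point $\mathbf e_m\in V$. These points form legal discrete moves. During $[mh,(m+1)h]$, each pursuer travels to its prescribed response $\mathbf p_{i,m}$, at speed at most $(1+\varepsilon)\beta_i$.

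If the evader arrives during this interval, then $d(\mathbf e_m,G)\le h+\omega$. Hence $d(\mathbf p_{i,m},\mathbf e_m)\le r_i+\delta/2$ for some $P_i\in c$. At the arrival, the ESP distance between $P_i$ and the evader is at most
$$r_i+\delta/2+2\beta h+h+\omega\le r_i+\delta .$$
Assumption 1 gives the capture, so output 2) is correct. ∎

## VII. Conclusion

For a convex goal and faster pursuers, the planar bound of two pursuers per evader has no exact counterpart among obstacles. One obstacle already makes the coalition number unbounded, even for identical point-capture pursuers. Under a speed margin and the clearance assumption, a single maximum matching selects a core whose size against one evader is bounded independently of the team and the obstacles.

Several questions remain. For a fixed speed ratio and $\Delta\le3$, the worst-case core size lies between order $\varepsilon^{-1}$ and order $\varepsilon^{-2}$, and we have not closed this gap. We do not know whether the factor $\log(2+\Delta)$ can be removed uniformly over environments. The constructions of Section IV are proved only for point capture. Finally, Theorem 6 is a complexity result: its exponent is large for small $\varepsilon$, and a practical solver for the core remains to be found.
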